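# The worst-case error of likelihood-informed Galerkin reduced-order models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models lower the cost of Bayesian inversion by projecting the governing equation to a small subspace. For a linear Gaussian inverse problem, the best rank-$r$ approximation of the root prior-preconditioned Hessian has spectral norm error $\delta_{r+1}$, where $\delta_1\ge\delta_2\ge\cdots$ are its singular values. If the governing matrix is symmetric positive definite, one would like to use Galerkin projection, which preserves this structure. We determine what this restriction costs when the unknown is the right-hand side. For $d$ degrees of freedom, $m$ observations and $n$ prior variables, with $d\ge m+n+r$, we construct a Galerkin model of order at most $r$ whose error is at most the geometric mean $(\delta_1\cdots\delta_{r+1})^{1/(r+1)}$. We show that no smaller bound in terms of the singular values is possible. Without any condition on the dimensions, the upper bound holds with an additional factor 9. No condition number enters these bounds. We deduce upper bounds for the errors in the posterior mean and covariance, and upper and worst-case lower bounds for the data-averaged Kullback–Leibler divergence. In particular, Galerkin models can match every algebraic decay rate of the singular values, while under geometric decay they need twice the order in the worst case.

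## 1 Introduction

Solving a Bayesian inverse problem requires many evaluations of a forward model, each of which may involve a discretised partial differential equation. Often the data inform only a few directions in the parameter space. For linear Gaussian problems these directions span the 'likelihood-informed subspace' (LIS). Their importance is measured by the singular values $\delta_1\ge\delta_2\ge\cdots$ of the root prior-preconditioned Hessian [Flath et al., 2011, Spantini et al., 2015].

Likelihood-informed model reduction aims to turn the decay of these singular values into a small reduced-order model (ROM) of the equation itself. For the inference of a load $f$ in a static system $Ku=f$, Scheffels et al. [2025] proposed a Petrov–Galerkin ROM built from the LIS. Lie et al. [2026] bounded its error and found that it is not optimal. Their bound contains the inverse of a reduced matrix, whose invertibility is assumed. They name optimal likelihood-informed model reduction, and error bounds for other structure-preserving methods, as open directions.

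Without a structural requirement, optimality is easy to achieve: a change of trial basis gives the error $\delta_{r+1}$ at order $r$ (Proposition 2.2). However, in structural mechanics and diffusion, $K$ is symmetric positive definite. The natural ROM is then a Galerkin projection. It is always solvable, it obeys reciprocity, and its state never has more energy than the true state. The difficulty is that a single subspace must now serve both the loads and the sensors. It is not evident that the singular values control the best Galerkin error at all, and for the obvious subspace they do not (Section 4.2).

Our main result, Theorem 3.1, shows that they do, and identifies the exact function of the singular values that governs the spectral norm error. It is the geometric mean
$$
\gamma_r:=(\delta_1\delta_2\cdots\delta_{r+1})^{1/(r+1)}. \tag{1.1}
$$
Suppose that the state dimension $d$, the number of observations $m$ and the number of prior variables $n$ satisfy $d\ge m+n+r$. Then the supremum of the best order-$r$ Galerkin error, over all problems with the given singular values, equals $\gamma_r$. For arbitrary dimensions, this supremum lies between $\gamma_r$ and $9\gamma_r$. Thus $\gamma_r$ plays the role for Galerkin projection, in the worst case, that $\delta_{r+1}$ plays in the Eckart–Young theorem. The upper bounds are constructive, and Corollary 3.5 transfers the upper and lower bounds to the posterior.

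Two conclusions follow. First, decay of the likelihood-informed spectrum alone guarantees accurate Galerkin ROMs, even if neither the states nor the adjoint states are close to a low-dimensional subspace. Second, preserving symmetry has a cost that no choice of basis can avoid in general.

### 1.1 Related literature

Optimal low-rank posterior approximations were established in [Spantini et al., 2015] and extended to singular priors in [König et al., 2025]. Inference-oriented ROMs for linear dynamical systems use balanced truncation [Qian et al., 2022, König and Lie, 2026]. For nonlinear dynamics, Yi and Qian [2026] use Petrov–Galerkin projection to the LIS and give numerical evidence of its accuracy. Galerkin bases adapted to an inference problem or to an output have been computed from snapshots [Cui et al., 2016] and by optimisation [Bui-Thanh et al., 2007].

The standard estimate for a Galerkin output error is the product of a primal and an adjoint approximation error; see [Zahm et al., 2017] for vector-valued outputs. In the notation of Section 2.2, this product is at least $s_{r+1}(A)s_{r+1}(B)$, which can be large even when every $\delta_j=s_j(AB)$ vanishes. Bounds for sketched matrix products also depend on the separate factors [Cohen et al., 2016]. Related nearness problems in the Frobenius norm, with a rank constraint or a symmetry constraint, are solved in [Li and Lim, 2023]. We know of no earlier convergence estimate for the Galerkin output error in terms of the $\delta_j$ alone.

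Our proofs borrow three ideas. Counting greedy steps with the determinant of a triangular matrix is the method of DeVore et al. [2013]. Passing from a positive contraction to a projector is the dilation in [Halmos, 1950]. The lower bound uses triangular matrices with prescribed singular values and constant diagonal [Horn, 1954, Jiang et al., 2005]. In addition, the rank-one updates in Appendix A.2 resemble low-rank iterations for Riccati equations [Benner et al., 2018].

### 1.2 Outline

Section 2 defines the inverse problem and the classes of ROMs. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs of the results of Section 3 are in Appendix A.

### 1.3 Notation

We write $|x|$ for the Euclidean norm and $\|X\|_p$ for the $p$-Schatten norm, so $\|X\|_\infty$ is the spectral norm and $\|X\|_2$ the Frobenius norm. The singular values $s_1(X)\ge s_2(X)\ge\cdots$ are extended by zeros. The relations $X\succ0$ and $X\succeq0$ mean that $X$ is symmetric and positive definite or semidefinite, respectively. The orthogonal projector to a subspace $\mathcal X$ is $P_{\mathcal X}$. For $M\succ0$, the eigenvalues of $X$ *relative to* $M$ are those of $M^{-1}X$.

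## 2 Setting

**Assumption 2.1.** The data are
$$
\mathbf y=Gf+\epsilon,\qquad G=CK^{-1},
$$
where $C\in\mathbb R^{m\times d}$, and $K\in\mathbb R^{d\times d}$ satisfies $K\succ0$. The load $f\sim\mathcal N(0,\Gamma_{\rm pr})$ and the noise $\epsilon\sim\mathcal N(0,\Gamma_{\rm obs})$ are independent. We have $\Gamma_{\rm pr}=S_{\rm pr}S_{\rm pr}^\top$ with $S_{\rm pr}\in\mathbb R^{d\times n}$, and $\Gamma_{\rm obs}=S_{\rm obs}S_{\rm obs}^\top$ with $S_{\rm obs}\in\mathbb R^{m\times m}$ invertible.

The prior covariance may be singular. A nonzero prior mean $\mu_{\rm pr}$ can be removed by subtracting $G\mu_{\rm pr}$ from the data, which costs one solve with $K$.

The root prior-preconditioned Hessian is $H:=S_{\rm obs}^{-1}GS_{\rm pr}$, and $\delta_j:=s_j(H)$. The posterior $\pi^{\mathbf y}$ is Gaussian, with
$$
\mu_{\rm pos}=S_{\rm pr}(I+H^\top H)^{-1}H^\top S_{\rm obs}^{-1}\mathbf y,\qquad
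\Gamma_{\rm pos}=S_{\rm pr}(I+H^\top H)^{-1}S_{\rm pr}^\top. \tag{2.1}
$$
Replacing $G$ by an approximation $\widehat G$ defines $\widehat H$, $\widehat\pi^{\mathbf y}$, $\widehat\mu_{\rm pos}$ and $\widehat\Gamma_{\rm pos}$. As in [Lie et al., 2026], we study
$$
E(\widehat G):=H-\widehat H=S_{\rm obs}^{-1}(G-\widehat G)S_{\rm pr}.
$$

A *ROM of order $k$* is an approximation
$$
\widehat G=CV\widehat K^{-1}W^\top, \tag{2.2}
$$
where $V,W\in\mathbb R^{d\times k}$ have rank $k$ and $\widehat K\in\mathbb R^{k\times k}$ is invertible. Order zero means $\widehat G=0$. The ROM is *Petrov–Galerkin* if $\widehat K=W^\top KV$.

### 2.1 Optimal low-rank approximation

By the Eckart–Young–Mirsky theorem, every ROM of order at most $r$ has $\|E(\widehat G)\|_p\ge\|(\delta_j)_{j>r}\|_{\ell_p}$. The following elementary observation, a static form of balanced truncation, shows that this value is attained. For $r\le\operatorname{rank}H$, let $\Omega_r$ and $\Phi_r$ contain the leading $r$ left and right singular vectors of $H$, and let $\Delta_r=\operatorname{diag}(\delta_1,\dots,\delta_r)$.

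**Proposition 2.2.** *Suppose Assumption 2.1 holds and $1\le r\le\operatorname{rank}H$. The Petrov–Galerkin ROM with*
$$
V=K^{-1}S_{\rm pr}\Phi_r,\qquad W=G^\top S_{\rm obs}^{-\top}\Omega_r\Delta_r^{-1}
$$
*has $\widehat K=I$ and $\|E(\widehat G)\|_p=\|(\delta_j)_{j>r}\|_{\ell_p}$ for $1\le p\le\infty$.*

*Proof.* We have $W^\top S_{\rm pr}=\Delta_r^{-1}\Omega_r^\top H=\Phi_r^\top$. Hence $W^\top KV=I$ and $\widehat H=H\Phi_r\Phi_r^\top$. ∎

The ROM of [Scheffels et al., 2025] has the same $W$, but uses $V=S_{\rm pr}\Phi_r$. For both choices, the approximate solution operator $V\widehat K^{-1}W^\top$ is in general not symmetric.

### 2.2 Structure-preserving reduced-order models

We call the ROM (2.2) *symmetric* if $W=V$ and $\widehat K=\widehat K^\top$. We call it *Galerkin* if $W=V$ and $\widehat K=V^\top KV$. In the Galerkin case, the reduced state is the projection of $u=K^{-1}f$ to $\operatorname{ran}V$ in the energy inner product. The same basis also preserves the definiteness of any mass matrix or modified stiffness matrix.

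Define
$$
A:=S_{\rm obs}^{-1}CK^{-1/2},\qquad B:=K^{-1/2}S_{\rm pr},
$$
so that $H=AB$. A symmetric ROM of order $k$ has
$$
E(\widehat G)=A(I-N)B,\qquad N:=K^{1/2}V\widehat K^{-1}V^\top K^{1/2}, \tag{2.3}
$$
where $N$ is symmetric of rank $k$. For a Galerkin ROM, $N$ is an orthogonal projector.

Conversely, let $N=\sum_{i\le k}\theta_ip_ip_i^\top$ with orthonormal $p_i$ and $\theta_i\ne0$. Then (2.3) holds for $V=K^{-1/2}[p_1|\cdots|p_k]$ and $\widehat K=\operatorname{diag}(\theta_i^{-1})$. Since $V^\top KV=I$, this ROM satisfies $\widehat K\succeq V^\top KV$ if $0\preceq N\preceq I$, and it is Galerkin if $N$ is an orthogonal projector.

## 3 Error analysis

Recall the geometric mean $\gamma_r$ from (1.1).

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $r\ge1$.*

*(i) There is a symmetric ROM of order at most $r$ with $\widehat K\succeq V^\top KV$ and*
$$\|E(\widehat G)\|_\infty\le\gamma_r.$$

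*(ii) If $d\ge m+r$, there is a Galerkin ROM of order at most $r$ with*
$$\|E(\widehat G)\|_\infty\le\gamma_r+\tfrac12\|A\|_\infty\,s_{d-m-r+1}(B).$$
*The second term is zero if $d\ge m+n+r$.*

*(iii) For all $d$, $m$ and $n$, there is a Galerkin ROM of order at most $r$ with*
$$\|E(\widehat G)\|_\infty\le9\gamma_r.$$

*(iv) Let $0<\varepsilon<1$. One can replace $C$ and $S_{\rm pr}$ by matrices of the same sizes, without changing $K$, $\Gamma_{\rm obs}$ or any $\delta_j$, so that every symmetric ROM of order at most $r$ has*
$$\|E(\widehat G)\|_\infty\ge(1-\varepsilon)\gamma_r.$$

The four parts are proved in Appendices A.2 to A.5.

Fix the dimensions, $K$ and $\Gamma_{\rm obs}$, and take the supremum over all $C$ and $S_{\rm pr}$ that give the same singular values. Parts (ii) and (iv) yield
$$
\sup_{C,\,S_{\rm pr}}\ \min_{\substack{\widehat G\text{ Galerkin}\\ \text{order}\le r}}\|E(\widehat G)\|_\infty=(\delta_1\cdots\delta_{r+1})^{1/(r+1)}\qquad\text{if }d\ge m+n+r. \tag{3.1}
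$$
By (i), the same identity holds for symmetric ROMs in all dimensions. Part (iii) covers, for example, priors of full rank and fully observed states. Since $\gamma_r=0$ for $r\ge\operatorname{rank}H$, it also gives the exact posterior at order $\operatorname{rank}H$.

**Remark 3.2 (Mesh refinement).** We have $s_j(B)\le j^{-1/2}\|B\|_2$, and $\|B\|_2^2=\mathbb E[u^\top Ku]$ under the prior. Suppose that $m$ and $r$ are fixed, and that $\|A\|_\infty$ and this expected energy stay bounded as the mesh is refined. Then the second term in (ii) is $O(d^{-1/2})$, even for priors of full rank.

**Remark 3.3 (The constructions).** The basis vectors in (i) and (iii) are linear combinations of the $m$ adjoint states, that is, of the columns of $K^{-1}C^\top$. The construction for (i) solves at most $r+1$ symmetric eigenvalue problems of size at most $m$. The bases for different $r$ need not be nested. They also need not be optimal for an individual problem: if $A=B^\top$, for instance, a Galerkin ROM attains $\delta_{r+1}$.

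We now pass to the posterior. Let
$$
\mathcal D(\widehat G):=\mathbb E\big[D_{\rm KL}(\pi^{\mathbf y}\,\|\,\widehat\pi^{\mathbf y})\big],
$$
where $\mathbf y$ is distributed as in Assumption 2.1. The upper bounds in the next lemma are of a known type; compare [König and Lie, 2026] and [Cui and Zahm, 2021]. We include them to have explicit constants.

**Lemma 3.4.** *Suppose Assumption 2.1 holds. For every $\widehat G\in\mathbb R^{m\times d}$, with $E=E(\widehat G)$,*
$$
\|\Gamma_{\rm pos}-\widehat\Gamma_{\rm pos}\|_\infty\le\|\Gamma_{\rm pr}\|_\infty\|E\|_\infty,\qquad
|\mu_{\rm pos}-\widehat\mu_{\rm pos}|\le\|\Gamma_{\rm pr}\|_\infty^{1/2}\,|S_{\rm obs}^{-1}\mathbf y|\,\|E\|_\infty,
$$
$$
\frac16\min\Big\{\frac12,\frac{\|E\|_\infty}{2+\delta_1^2}\Big\}^2\le\mathcal D(\widehat G)\le\frac12\|E\|_2^2 .
$$

**Corollary 3.5.** *Suppose Assumption 2.1 holds and $r\ge1$. Put $c=1$ if $d\ge m+n+r$, and $c=9$ otherwise. There is a Galerkin ROM of order at most $r$ such that, for all data $\mathbf y$,*
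$$
\|\Gamma_{\rm pos}-\widehat\Gamma_{\rm pos}\|_\infty\le c\|\Gamma_{\rm pr}\|_\infty\gamma_r,\qquad
|\mu_{\rm pos}-\widehat\mu_{\rm pos}|\le c\|\Gamma_{\rm pr}\|_\infty^{1/2}|S_{\rm obs}^{-1}\mathbf y|\,\gamma_r,
$$
*and*
$$
\mathcal D(\widehat G)\le c^2r\gamma_r^2+\frac12\sum_{j>r}\delta_j^2 .
$$
*For the problem in Theorem 3.1(iv), every symmetric ROM of order at most $r$ has*
$$
\mathcal D(\widehat G)\ge\frac{(1-\varepsilon)^2\gamma_r^2}{6(2+\delta_1^2)^2}.
$$

Both results are proved in Appendix A.6. The last inequality shows that the geometric mean also limits the accuracy of the posterior itself.

## 4 Examples

### 4.1 Decay of the singular values

*Algebraic decay.* Let $\delta_j\le c_0j^{-s}$ with $s>0$. Since $q!\ge(q/\mathrm e)^q$,
$$\gamma_r\le c_0\,\mathrm e^s(r+1)^{-s}.$$
Galerkin ROMs therefore converge at the same rate as the singular values. For $s>1/2$, Corollary 3.5 gives $\mathcal D(\widehat G)=O(r^{1-2s})$, with a constant that depends only on $c_0$ and $s$.

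*Geometric decay.* Let $\delta_j=\theta^{j-1}$ for $j\le\operatorname{rank}H$, with $0<\theta<1$. For $r<\operatorname{rank}H$, we have $\delta_{r+1}=\theta^r$ and $\gamma_r=\theta^{r/2}$. In the worst case, preserving symmetry doubles the order needed for a given accuracy.

*A gap followed by a plateau.* Let $\delta_1=1$ and $\delta_2=\dots=\delta_{r+1}=\eta<1$. The Petrov–Galerkin ROM of order one in Proposition 2.2 has error $\eta$. However, $\gamma_r/\eta=\eta^{-1/(r+1)}$ is unbounded as $\eta\to0$. Thus no fixed order lets symmetric ROMs match this error up to a constant factor.

### 4.2 Bases formed from singular vectors

In both examples, $\Gamma_{\rm obs}=I$ and $H=\Delta$, a fixed diagonal matrix with strictly decreasing positive entries.

First let
$$
K=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad S_{\rm pr}=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad C=\Delta S_{\rm pr}^{-1}K.
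$$
The order-one ROM of [Scheffels et al., 2025] has $\widehat K=1-t$. This vanishes at $t=1$ and is negative for $t>1$. The $(2,1)$ entry of its error has modulus $\delta_2/|1-t|$.

Next let
$$
K=I,\qquad S_{\rm pr}=\begin{pmatrix}1&0&0\\1&1&t\\0&0&1\end{pmatrix},\qquad C=\Delta S_{\rm pr}^{-1}.
$$
The obvious Galerkin space contains the leading state $K^{-1}S_{\rm pr}\Phi_1$ and the leading adjoint state $K^{-1}C^\top\Omega_1$. These span the first two coordinate directions. The error is $(0,-t\delta_2,\delta_3)^\top(0,0,1)$, whose norm is at least $|t|\delta_2$.

In both cases the error is unbounded although the singular values are fixed. For every $t$, Theorem 3.1(iii) gives a Galerkin ROM of order at most one with error at most $9\sqrt{\delta_1\delta_2}$.

## 5 Conclusion

For linear Gaussian load inference with $K\succ0$, the best Petrov–Galerkin ROM of order at most $r$ has spectral norm error $\delta_{r+1}$. For given singular values, the worst-case error of the best symmetric ROM is $(\delta_1\cdots\delta_{r+1})^{1/(r+1)}$. The same value holds for Galerkin ROMs if $d\ge m+n+r$, and it holds up to a factor 9 in all dimensions.

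We do not claim that the factor 9 is the best possible. The problems used for the lower bound depend on $r$ and are badly conditioned, so particular applications may admit smaller errors. Operators that are not symmetric, and nonlinear equations with a convex energy, are not covered by our results.

## A Proofs

### A.1 Preliminaries

By Section 2.2, parts (i) and (iii) of Theorem 3.1 ask for a suitable symmetric matrix $N$. Let $\mathcal H=\operatorname{ran}A^\top$. If $N$ is symmetric with range in $\mathcal H$, then $A(I-N)B=A(I-N)P_{\mathcal H}B$. In the proofs of (i) and (iii), we therefore replace $\mathbb R^d$ by $\mathcal H$ and $B$ by $P_{\mathcal H}B$. This makes $A$ injective and leaves $AB$ unchanged.

If $\gamma_r=0$, then now $\operatorname{rank}B\le r$, and $N=P_{\operatorname{ran}B}$ has zero error. So assume $\gamma_r>0$. For a tolerance $a>0$, define on $\mathcal H$
$$R:=a^2(A^\top A)^{-1}.$$
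We use three facts.

First, $R^{-1/2}B$ has singular values $\delta_j/a$. For all $Z$ with $r+1$ columns in $\mathcal H$ and all $Y\in\mathbb R^{n\times(r+1)}$, it follows that
$$
\det(Z^\top BY)^2\le(\gamma_r/a)^{2(r+1)}\det(Z^\top RZ)\det(Y^\top Y). \tag{A.1}
$$
To see this, orthonormalise the columns of $R^{1/2}Z$ and of $Y$, and note that compression does not increase singular values.

Second, $\|AXB\|_\infty=a\|R^{-1/2}XB\|_\infty$. Hence, for symmetric $X$,
$$
|B^\top Xx|^2\le\kappa\,x^\top Rx\ \text{ for all }x\in\mathcal H\quad\Longrightarrow\quad\|AXB\|_\infty\le\sqrt\kappa\,a. \tag{A.2}
$$

Third, let $0\prec M'\preceq M$ be quadratic forms on a common space, and let $\omega$ be the product of the eigenvalues of $M'$ relative to $M$. These eigenvalues lie in $(0,1]$. By Cauchy interlacing, every $Y$ with columns in that space satisfies
$$
\det(Y^\top M'Y)\ge\omega\det(Y^\top MY). \tag{A.3}
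$$

### A.2 Proof of Theorem 3.1(i)

**Construction.** Take $a=\gamma_r$. Start with $X_0=I$ and $\mathcal X_0=\mathcal H$. Given $X_{j-1}\succ0$ and a subspace $\mathcal X_{j-1}$, put
$$q_{j-1}(x):=|B^\top X_{j-1}x|^2-x^\top Rx.$$
If $q_{j-1}\le0$ on $\mathcal X_{j-1}$, stop and set $k=j-1$. Otherwise let
$$
\lambda_j:=\max_{0\ne x\in\mathcal X_{j-1}}\frac{q_{j-1}(x)}{x^\top X_{j-1}x}>0 .
$$
Choose a maximiser $x_j$, scaled so that $y_j:=B^\top X_{j-1}x_j$ is a unit vector. Define
$$
z_j:=\lambda_jX_{j-1}x_j,\qquad X_j:=X_{j-1}-\lambda_j^{-1}z_jz_j^\top,\qquad
\mathcal X_j:=\{x\in\mathcal X_{j-1}:x^\top Rx_j=0\}.
$$
Then
$$t_j:=z_j^\top x_j=q_{j-1}(x_j)=1-x_j^\top Rx_j\in(0,1).$$
The Cauchy–Schwarz inequality gives $\lambda_j^{-1}z_jz_j^\top\preceq t_jX_{j-1}$, so $0\prec X_j\preceq X_{j-1}$. The process stops because $\dim\mathcal X_j$ decreases. We set $N=I-X_k$. Then $0\preceq N\preceq I$ and $\operatorname{rank}N\le k$.

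**Orthogonality and monotonicity.** Since $B^\top z_j=\lambda_jy_j$,
$$
B^\top X_j=B^\top X_{j-1}-y_jz_j^\top. \tag{A.4}
$$
For $x\in\mathcal X_j$, the first-order condition for $x_j$ reads $y_j^\top B^\top X_{j-1}x=z_j^\top x$. Hence
$$
B^\top X_jx=(I-y_jy_j^\top)B^\top X_{j-1}x\qquad(x\in\mathcal X_j).
$$
By induction, $y_1,\dots,y_j$ are orthonormal and are orthogonal to $B^\top X_j\mathcal X_j$. The last display also gives $q_j(x)=q_{j-1}(x)-(z_j^\top x)^2$ on $\mathcal X_j$. Therefore
$$
q_j(x)-\lambda_jx^\top X_jx=q_{j-1}(x)-\lambda_jx^\top X_{j-1}x\le0\qquad(x\in\mathcal X_j),
$$
and so $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_k$.

**The number of steps.** By (A.4), $B^\top x_j=y_j+\sum_{i<j}(z_i^\top x_j)y_i$. Suppose $k\ge r+1$, and put $Z=[x_1|\cdots|x_{r+1}]$ and $Y=[y_1|\cdots|y_{r+1}]$. Then $Z^\top BY$ is triangular with unit diagonal, and $Z^\top RZ=\operatorname{diag}(1-t_j)$. Now (A.1) gives $1\le\prod_{j\le r+1}(1-t_j)<1$, a contradiction. Hence $k\le r$.

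**The error.** Every $x\in\mathcal H$ has an $R$-orthogonal decomposition $x=\sum_{j\le k}c_jx_j+x_*$ with $x_*\in\mathcal X_k$. Put $\xi_0=0$, $\xi_j=\sum_{i\le j}c_ix_i$ and $\zeta_j=z_j^\top\xi_j$. By (A.4), $B^\top X_kx_i=y_i-\sum_{j\ge i}(z_j^\top x_i)y_j$, so
$$B^\top X_k\xi_k=\sum_{j\le k}(c_j-\zeta_j)y_j.$$
The definition of $X_j$ and the identity $\xi_{j-1}=\xi_j-c_jx_j$ give
$$
\begin{aligned}
\lambda_j\xi_j^\top X_j\xi_j&=\lambda_j\xi_j^\top X_{j-1}\xi_j-\zeta_j^2,\\
\lambda_j\xi_{j-1}^\top X_{j-1}\xi_{j-1}&=\lambda_j\xi_j^\top X_{j-1}\xi_j-2c_j\zeta_j+t_jc_j^2 .
\end{aligned}
$$
Subtracting, we obtain
$$
(c_j-\zeta_j)^2+\lambda_j\xi_j^\top X_j\xi_j=(1-t_j)c_j^2+\lambda_j\xi_{j-1}^\top X_{j-1}\xi_{j-1}.
$$
Sum over $j$, and use $\lambda_j\le\lambda_{j-1}$ and $X_j\succ0$. This gives
$$
|B^\top X_k\xi_k|^2=\sum_j(c_j-\zeta_j)^2\le\sum_j(1-t_j)c_j^2=\xi_k^\top R\xi_k .
$$
The vector $B^\top X_kx_*$ is orthogonal to every $y_j$. By the stopping rule, its squared norm is at most $x_*^\top Rx_*$. Thus $|B^\top X_kx|^2\le x^\top Rx$, and (A.2) gives $\|A(I-N)B\|_\infty\le\gamma_r$. ∎

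### A.3 Proof of Theorem 3.1(ii)

Here we work in $\mathbb R^d$ with the original $B$. Write the matrix from (i) as $N=\sum_{i\le k}\theta_ip_ip_i^\top$, with $k\le r$, $0<\theta_i\le1$ and orthonormal $p_i\in\operatorname{ran}A^\top$.

Let $j=d-m-r+1$. There is a subspace of $\mathbb R^d$ of dimension $d-j+1=m+r$ on which $|B^\top x|\le s_j(B)|x|$. Its intersection with $\ker A$ has dimension at least $r$. Choose orthonormal $g_1,\dots,g_k$ in this intersection. The vectors
$$v_i=\sqrt{\theta_i}\,p_i+\sqrt{1-\theta_i}\,g_i$$
are orthonormal, so $P=\sum_iv_iv_i^\top$ is an orthogonal projector of rank $k$. Since $Ag_i=0$,
$$
APB-ANB=A\sum_i\sqrt{\theta_i(1-\theta_i)}\;p_ig_i^\top B .
$$
The spectral norm of this difference is at most $\frac12\|A\|_\infty s_j(B)$. If $d\ge m+n+r$, then $j>n$ and $s_j(B)=0$. ∎

### A.4 Proof of Theorem 3.1(iii)

There may now be no room for a dilation, so we construct the projector directly. We visit directions of the state space, starting with the least observable, and discard them while the error stays below a tolerance. When this fails, we select a basis vector, which may combine discarded and unvisited directions. Each selection contributes a fixed factor to a determinant, so (A.1) bounds the number of selections.

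Take $a=\sqrt{27}\,\gamma_r$.

**Configurations.** A configuration consists of:

- an orthogonal decomposition $\mathcal H=\mathcal V\oplus\mathcal L\oplus\mathcal U$ into selected, discarded and unvisited directions;
- a subspace $\mathcal S\subset\mathcal L$ of discarded directions that may still be used;
- operators $T,F,U\succeq0$ on $\mathcal H$ with $\operatorname{ran}T=\mathcal L$, $\operatorname{ran}F\subset\mathcal L$ and $\operatorname{ran}U=\mathcal U$;
- an $n\times n$ matrix $M\succ0$.

For a subspace $\mathcal X\subset\mathcal L$ with $T$-orthonormal basis $(x_i)$, put $\Psi_{\mathcal X}=\sum_iB^\top x_ix_i^\top B$. Then
$$
y^\top\Psi_{\mathcal X}y=\max\{(x^\top By)^2:\ x\in\mathcal X,\ x^\top Tx\le1\}.
$$
If $\mathcal X'\subset\mathcal X$ has codimension $l$, then $\Psi_{\mathcal X}-\Psi_{\mathcal X'}$ is positive semidefinite of rank at most $l$.

We maintain four invariants:
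$$
\begin{aligned}
&\text{(I1)}\quad \tfrac13T+\tfrac23F+U\preceq R;\\
&\text{(I2)}\quad F\succeq\|U\|_\infty P_{\mathcal L},\quad\text{and}\quad Fx=Tx\ \text{ for }x\in\mathcal S;\\
&\text{(I3)}\quad \Psi_{\mathcal L}+M-\Psi_{\mathcal S}\preceq I;\\
&\text{(I4)}\quad 3\Psi_{\mathcal S}\preceq M .
\end{aligned}
$$
They hold for the initial configuration, in which $\mathcal U=\mathcal H$, $U=R$, $M=I$, and everything else is zero.

To count selections, put $\Theta_0=1$ and
$$
\Theta_k:=\sup_{Z,Y}\frac{\det(Z^\top BY)^2}{\det(Z^\top(T+U)Z)\,\det(Y^\top MY)}\qquad(k\ge1).
$$
Here $Z$ has $k$ independent columns in $\mathcal S\oplus\mathcal U$, and $Y\in\mathbb R^{n\times k}$ has rank $k$. An empty supremum is zero. By (A.1), the initial configuration has
$$
\Theta_{r+1}\le27^{-(r+1)}. \tag{A.5}
$$

**Three operations.** Primes denote quantities after an operation.

*Absorption.* Let $\sigma=\|U\|_\infty>0$, let $e$ be a unit vector with $Ue=\sigma e$, and put $h=\sigma^{-1/2}B^\top e$. Move $e$ from $\mathcal U$ to both $\mathcal L$ and $\mathcal S$. Add $\sigma ee^\top$ to $T$ and $F$, and subtract it from $U$. Both $\Psi_{\mathcal L}$ and $\Psi_{\mathcal S}$ increase by $hh^\top$. Thus (I1)–(I3) are preserved, $F'\succeq\sigma P_{\mathcal L'}$, and every $\Theta_k$ is unchanged.

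*Restriction.* Replace $\mathcal S$ by a subspace $\mathcal S'$ of codimension at most $l$, and set
$$M'=M-\Psi_{\mathcal S}+\Psi_{\mathcal S'}.$$
This preserves (I1)–(I3). Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Psi_{\mathcal S}$ relative to $M$, extended by zeros, and suppose $\nu_1<1$. The matrix $M-M'$ has rank at most $l$ and lies between $0$ and $\Psi_{\mathcal S}$. Hence $M'\succ0$, and (A.3) gives
$$
\det(Y^\top M'Y)\ge\prod_{i\le l}(1-\nu_i)\,\det(Y^\top MY). \tag{A.6}
$$
We also record that
$$
M'-3\Psi_{\mathcal S'}=M-\Psi_{\mathcal S}-2\Psi_{\mathcal S'}\succeq M-3\Psi_{\mathcal S}. \tag{A.7}
$$

*Selection.* Suppose that $b=By$ is orthogonal to $\mathcal S$ and $P_{\mathcal U}b\neq0$. Move $v=P_{\mathcal U}b/|P_{\mathcal U}b|$ from $\mathcal U$ to $\mathcal V$, and set
$$U'=U-\frac{Uvv^\top U}{v^\top Uv}.$$
Then $0\preceq U'\preceq U$ and $\operatorname{ran}U'=\mathcal U\cap v^\perp=\mathcal U'$, so (I1)–(I4) are preserved. We claim that
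$$
\Theta_{k+1}\ge\frac{|P_{\mathcal U}b|^2}{\|U\|_\infty\;y^\top My}\,\Theta_k'\qquad(k\ge0). \tag{A.8}
$$
Let $Z',Y'$ be admissible for $\Theta_k'$, with $\det(Z'^\top BY')\neq0$. Put $Z=[v|Z']$ and $Y=[y|Y']$. Since $Z'^\top b=0$,
$$\det(Z^\top BY)=|P_{\mathcal U}b|\det(Z'^\top BY').$$
In particular, $Z$ and $Y$ have full rank. Since $Tv=0$, the Schur complement formula gives
$$\det(Z^\top(T+U)Z)=(v^\top Uv)\det(Z'^\top(T+U')Z').$$
Finally, $\det(Y^\top MY)\le(y^\top My)\det(Y'^\top MY')$. These three relations prove (A.8).

**One round.** Suppose (I1)–(I4) hold and $\mathcal U\ne\{0\}$. Define $\sigma$, $e$ and $h$ as for absorption, and keep them fixed during the round. There are three cases.

*Case 1: $3(\Psi_{\mathcal S}+hh^\top)\preceq M$.* Absorb $e$. All four invariants are preserved, and no $\Theta_k$ changes.

*Case 2: $h^\top M^{-1}h>1/3$.* Put $y=M^{-1}h/(h^\top M^{-1}h)^{1/2}$ and $b=By$. Then $y^\top My=1$ and
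$$|P_{\mathcal U}b|^2\ge(e^\top b)^2=\sigma\,h^\top M^{-1}h>\sigma/3.$$
Restrict to $\mathcal S'=\mathcal S\cap b^\perp$, which preserves (I4) by (A.7). Then select with $y$. In (A.6) we have $l=1$ and $\nu_1\le1/3$, and moreover $y^\top M'y\le1$. With (A.8), this gives
$$\Theta_{k+1}^{\rm before}\ge\tfrac29\,\Theta_k^{\rm after}.$$

*Case 3: neither condition holds.* First absorb $e$. Unprimed quantities now refer to the configuration after this absorption. By Weyl's inequalities, the eigenvalues of $\Psi_{\mathcal S}$ relative to $M$ satisfy
$$
\tfrac13<\nu:=\nu_1\le\tfrac23,\qquad \nu_i\le\tfrac13\quad(i\ge2).
$$
Choose $y$ with $\Psi_{\mathcal S}y=\nu My$ and $y^\top My=1$, and put $b=By$.

We next find a unit vector $p\in\mathcal S$ such that $\tau:=p^\top Tp$ satisfies
$$
\sigma\le\tau\le2\sigma,\qquad(p^\top b)^2\ge\nu\tau/2. \tag{A.9}
$$
Since $y^\top\Psi_{\mathcal S}y=\nu$, there is a $T$-unit vector $x_0\in\mathcal S$ with $x^\top b=\sqrt\nu\,x^\top Tx_0$ for all $x\in\mathcal S$. Since $Te=\sigma e$, the vector $e_0=\pm\sigma^{-1/2}e\in\mathcal S$ is also a $T$-unit vector. Choose its sign so that $e_0^\top Tx_0\ge0$. Let $\bar x$ be the $T$-unit vector in the direction of $x_0+e_0$. Then
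$$\bar x^\top Tx_0=\bar x^\top Te_0\ge1/\sqrt2.$$
As $\bar x^\top Te_0\le\sqrt\sigma\,|\bar x|$, we have $|\bar x|^2\ge1/(2\sigma)$. So $p=\bar x/|\bar x|$ has $\tau=|\bar x|^{-2}\le2\sigma$ and $(p^\top b)^2\ge\nu\tau/2$. Finally, $\tau=p^\top Fp\ge\sigma$. This proves (A.9).

Now restrict to
$$\mathcal S'=\mathcal S\cap\{p,\,Tp,\,b\}^\perp,$$
and move $p$ from $\mathcal L$ back to $\mathcal U$. With $Q=I-pp^\top$ and $w=Tp-\tau p=Fp-\tau p$, set
$$
T'=QTQ,\qquad F'=QFQ-\frac{ww^\top}{\tau-\sigma},\qquad U'=U+\frac\sigma2pp^\top .
$$
If $\tau=\sigma$, then $F\succeq\sigma P_{\mathcal L}$ forces $w=0$, and the terms containing $w$ are omitted here and below. The forms $T'$ and $T$ agree on $\mathcal L'=\mathcal L\cap p^\perp$. Hence $\Psi_{\mathcal X}$ is unchanged for $\mathcal X\subset\mathcal L'$. We check the invariants.

(I1). The left-hand side decreases by
$$
\Big(\tau-\frac\sigma2\Big)pp^\top+pw^\top+wp^\top+\frac{2}{3(\tau-\sigma)}ww^\top .
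$$
This is positive semidefinite, because $\tau\le2\sigma$ gives $\frac23(\tau-\frac\sigma2)\ge\tau-\sigma$.

(I2). The operator $F'-\sigma P_{\mathcal L'}$ is the Schur complement of $F-\sigma P_{\mathcal L}\succeq0$ with respect to $p$, so it is positive semidefinite. Also $\|U'\|_\infty\le\sigma$. For $x\in\mathcal S'$ we have $Qx=x$ and $w^\top x=0$, so $F'x=T'x$.

(I3). We have $\Psi_{\mathcal L'}\preceq\Psi_{\mathcal L}$ and $M'-\Psi_{\mathcal S'}=M-\Psi_{\mathcal S}$.

(I4). Since $\mathcal S'\perp b$, we have $\Psi_{\mathcal S'}y=0$, and so $(M'-3\Psi_{\mathcal S'})y=(1-\nu)My$. It therefore suffices to check (I4) on the $M$-orthogonal complement of $y$. There it follows from (A.7) and $\nu_2\le1/3$.

We now compare the determinants. We have $\mathcal S'\oplus\mathcal U'\subset\mathcal S\oplus\mathcal U$. For $x=x'+\alpha p+x''$ with $x'\in\mathcal S'$ and $x''\in\mathcal U$, the relation $x'\perp Tp$ gives
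$$
x^\top(T+U)x=x'^\top Tx'+\tau\alpha^2+x''^\top Ux''.
$$
The form $T'+U'$ is the same expression with $\sigma/2$ in place of $\tau$. Apply (A.3) to these two forms, and (A.6) with $l=3$. This gives
$$
\Theta_k\ge\frac{\sigma}{2\tau}\cdot\frac49(1-\nu)\,\Theta_k'.
$$

Finally, select with $y$. We have $y^\top M'y=1-\nu$, and $|P_{\mathcal U'}b|^2\ge\nu\tau/2$ by (A.9). Hence (A.8) yields
$$
\Theta_{k+1}^{\rm before}\ge\frac{\sigma}{2\tau}\cdot\frac49(1-\nu)\cdot\frac{\nu\tau/2}{\sigma(1-\nu)}\,\Theta_k^{\rm after}=\frac\nu9\,\Theta_k^{\rm after},
$$
where $\nu/9>1/27$.

**Termination.** Every round lowers $\dim\mathcal U$ by one, so the process ends with $\mathcal U=\{0\}$. A round without a selection leaves every $\Theta_k$ unchanged. A round with a selection satisfies $\Theta^{\rm before}_{k+1}\ge\beta\,\Theta^{\rm after}_k$ for all $k\ge0$, with some $\beta>1/27$. If there were at least $r+1$ selections, the initial $\Theta_{r+1}$ would exceed $27^{-(r+1)}$, contrary to (A.5). Hence $\dim\mathcal V\le r$.

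At the end, $I-P_{\mathcal V}=P_{\mathcal L}$. By (I3) and (I4), $\Psi_{\mathcal L}\preceq I$. Together with (I1), this gives
$$
|B^\top P_{\mathcal L}x|^2\le x^\top Tx\le3\,x^\top Rx\qquad(x\in\mathcal H).
$$
By (A.2), $N=P_{\mathcal V}$ has error at most $\sqrt3\,a=9\gamma_r$. ∎

### A.5 Proof of Theorem 3.1(iv)

We may assume $\gamma_r>0$, so that $q:=r+1\le\mathfrak r:=\operatorname{rank}H\le\min\{d,m,n\}$. We use the geometric mean decomposition [Jiang et al., 2005]; see also [Horn, 1954]. It states that for any positive $\delta_1\ge\dots\ge\delta_q$ there is a real lower triangular $q\times q$ matrix $L$ with these singular values and with all diagonal entries equal to their geometric mean. Here this mean is $\gamma_r$.

For $\rho>1$, let $D=\operatorname{diag}(\rho,\rho^2,\dots,\rho^q)$. Define
$$
A=D\oplus I_{\mathfrak r-q},\qquad B=(D^{-1}L)\oplus\operatorname{diag}(\delta_{q+1},\dots,\delta_{\mathfrak r}),
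$$
padded with zeros to the sizes $m\times d$ and $d\times n$. These matrices correspond to $C=S_{\rm obs}AK^{1/2}$ and $S_{\rm pr}=K^{1/2}B$, and $AB$ has the prescribed singular values. We show that the assertion holds for all large $\rho$.

Suppose not. Then along a sequence $\rho\to\infty$ there are symmetric matrices $N$ of rank at most $r$ with $\|A(I-N)B\|_\infty<(1-\varepsilon)\gamma_r$. The leading $q\times q$ block $N_1$ of $N$ is symmetric and singular. The leading block of $A(I-N)B$ is $\Pi L$, where
$$\Pi=D(I-N_1)D^{-1}.$$
Since $L$ is fixed and invertible, the matrices $\Pi$ are bounded. A subsequence converges to some $\Pi_*$, and $\|\Pi_*L\|_\infty\le(1-\varepsilon)\gamma_r$.

The symmetry of $N_1$ gives $\Pi_{ij}=\rho^{2(i-j)}\Pi_{ji}$, so $\Pi_*$ is lower triangular. Since $\det(I-\Pi)=\det N_1=0$, some diagonal entry of $\Pi_*$ equals $1$. The corresponding diagonal entry of $\Pi_*L$ equals $\gamma_r$. This is a contradiction. ∎

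### A.6 Proofs of the posterior bounds

*Proof of Lemma 3.4.* Let
$$J(H)=\begin{pmatrix}I&H^\top\\-H&I\end{pmatrix}.$$
This is the identity plus a skew-symmetric matrix, so $\|J(H)^{-1}\|_\infty\le1$. The resolvent identity then gives $\|J(H)^{-1}-J(\widehat H)^{-1}\|_\infty\le\|E\|_\infty$. The first block row of $J(H)^{-1}$ is $(I+H^\top H)^{-1}[\,I\ \ {-H^\top}]$. The bounds for the covariance and the mean now follow from (2.1).

Write $f=S_{\rm pr}\xi$ with $\xi\sim\mathcal N(0,I)$, and put $z=S_{\rm obs}^{-1}\mathbf y$. Both likelihoods depend on $\xi$ only through $f$, so we may compute $\mathcal D(\widehat G)$ from the posteriors of $\xi$. The divergence of the exact joint law of $(\xi,z)$ from the approximate one is $\frac12\mathbb E|E\xi|^2=\frac12\|E\|_2^2$. By the chain rule, this is at least $\mathcal D(\widehat G)$.

For the lower bound, note that $\mathcal D(\widehat G)$ is the divergence of $\pi(\xi|z)\pi(z)$ from $\widehat\pi(\xi|z)\pi(z)$. Both laws are centred Gaussians. The first has precision matrix
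$$
\Lambda=\begin{pmatrix}I+H^\top H&-H^\top\\-H&I\end{pmatrix},\qquad\|\Lambda\|_\infty\le2+\delta_1^2.
$$
The second has a precision matrix $\widehat\Lambda$ with lower left block $-\widehat H$. Let $\eta_i>-1$ be the eigenvalues of $\widehat\Lambda-\Lambda$ relative to $\Lambda$. Then
$$
\max_i|\eta_i|\ge\frac{\|E\|_\infty}{2+\delta_1^2},\qquad\mathcal D(\widehat G)=\frac12\sum_i\big(\eta_i-\log(1+\eta_i)\big).
$$
It remains to use $\eta-\log(1+\eta)\ge\frac13\min\{|\eta|,\frac12\}^2$ for $\eta>-1$. ∎

*Proof of Corollary 3.5.* Take the ROM from Theorem 3.1(ii) if $c=1$, and from (iii) otherwise. Then $\|E\|_\infty\le c\gamma_r$. Since $\operatorname{rank}\widehat H\le r$, we have $s_{j+r}(E)\le\delta_j$ for all $j$. Hence
$$\|E\|_2^2\le2rc^2\gamma_r^2+\sum_{j>r}\delta_j^2.$$
The upper bounds follow from Lemma 3.4. The lower bound follows from Lemma 3.4 and Theorem 3.1(iv), because $\gamma_r/(2+\delta_1^2)\le\delta_1/(2+\delta_1^2)<1/2$. ∎
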